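# Trading Surface Integrals for Surplus Inputs: Sharp Thresholds and Variance Bounds for Single-Run Derivative Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sample performance $\varphi(g(X,\theta))$ with an arbitrary discontinuous $\varphi$, the Leibniz integral and generalized likelihood ratio estimators contain a surface integral that requires extra evaluations of $\varphi$. When $X$ has more components than $g$, these estimators condition on the surplus inputs. We ask whether the surplus can replace the surface integral instead. For smooth positive input densities on a closed cube, two surplus inputs give an unbiased single-run estimator with finite variance if no maximal minor of the Jacobian vanishes. Four suffice for almost every linear perturbation of any smooth $g$. No single-run method can lower either number. Our main result concerns linear $g$ and Gamma inputs of arbitrary shapes. There, the worst-case variance of a closed-form estimator is within a factor $1/(1-2\delta)$ of the Cramér–Rao bound, where $\delta$ is the largest leverage per unit of shape. This factor is the best possible in every dimension. The threshold $\delta<1/2$ extends to a class of correlated inputs.

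**Keywords:** Stochastic derivative estimation, Leibniz integral rule, Generalized likelihood ratio, Fisher information

## 1. Introduction

Gradient-based optimization of a simulation model needs derivative estimates, ideally from one run of the model. We study the expected performance

$$\alpha(\theta)=\mathbb E\,\varphi(g(X,\theta)),$$

where $\theta$ lies in a bounded open interval $\Theta$, and $X$ has a parameter-independent density $f$ on a hyperrectangle $\Omega\subseteq\mathbb R^n$. The map $g:\Omega\times\Theta\to\mathbb R^m$, with $m\le n$, is smooth and known. The function $\varphi$ is bounded, Borel, and available only through evaluation. For example, $X$ may list individual demands, $g$ their totals by product and period, and $\varphi$ the cost returned by a planning routine.

Perturbation analysis and the standard likelihood ratio method (L'Ecuyer 1990) do not cover this model. The push-out method (Rubinstein 1992) and the generalized likelihood ratio (GLR) method (Peng et al. 2018) move the derivative from $\varphi$ to the density. Ren, Fu, and L'Ecuyer (2025) unify these methods through the Leibniz integral rule. For $m=n$ and $s=J_g^{-1}\partial_\theta g$, where $J_g$ is the Jacobian in $x$, their formula is

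$$\alpha'(\theta)=\mathbb E\big(\varphi(g)\,d\big)+\int_{\partial\Omega}\varphi(g)\,f\,s^T\vec n\,d\sigma,\qquad d=-\frac{\operatorname{div}(fs)}{f}.\tag{1}$$

The surface integral needs values of $\varphi$ at additional points. Ren et al. avoid it in three situations: the image $g(\Omega,\theta)$ is fixed, the density vanishes on the boundary, or the discontinuity comes from an indicator whose region can be parameterized. None of these covers an unknown $\varphi$ with uniform or exponential inputs and a moving image. They also report that $d$ is not integrable for Gamma inputs of shape below one.

When $n>m$, Ren et al. condition on $n-m$ inputs and apply (1) to the rest. We call $n-m$ the number of *surplus inputs* and ask:

> Can surplus inputs replace the surface integral for every $\varphi$? How many are needed, and what is the cost in variance?

With surplus inputs, the equation $J_gs=\partial_\theta g$ has many solutions, so one can look for a solution tangent to the faces of $\Omega$. The device we use for this, weights that vanish on the faces, comes from Malliavin calculus (Bally et al. 2007). The general formulas there assume that a random matrix has finite inverse moments. We determine when the device works and show that its thresholds hold for all single-run methods. Our contributions are as follows.

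- **We find the exact number of surplus inputs.** Suppose the density behaves like the power $a-1$ of the distance to each face. Moments of order $p<(n-m+1)a$ are attainable when no maximal minor of $J_g$ vanishes. For generic nonlinear $g$, the range is $p<(n-m+1)\min\{a,1/2\}$. Both ranges are optimal.
- **We prove a sharp, dimension-free variance bound for Gamma inputs.** It yields the inequality $\Sigma^{-1}\preceq I(AX)\preceq\Sigma^{-1}/(1-2\delta)$ between the Fisher information matrix and the covariance $\Sigma$ of $AX$. The inequality holds even when every input has infinite Fisher information.
- **We extend the threshold to correlated inputs.** The assumptions are a one-sided Hessian bound and a conditional bound on the probability of being near a face. No conditional distribution has to be sampled.

Section 2 defines the estimator and gives two lemmas. Section 3 counts surplus inputs, Section 4 proves the sharp bound, and Section 5 treats correlated inputs. Section 6 compares the results with earlier work, Section 7 applies them to regime-switching demand, and Section 8 concludes.

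## 2. Single-Run Rules with a Motivating Example

A *single-run rule* is a Borel function $H$ that produces the estimate $H(X,\theta,\varphi(g(X,\theta)))$. It may depend on $f$ and $g$ in any way, but it sees $\varphi$ only at the sampled point. The rule is *unbiased* if, for every bounded Borel $\varphi$, the function $\alpha$ is locally absolutely continuous and the estimate is integrable with mean $\alpha'(\theta)$ for almost every (a.e.) $\theta$. Its worst-case moment of order $p\ge1$ is

$$V_p(\theta)=\sup_{|\varphi|\le1}\mathbb E\,\big|H(X,\theta,\varphi(g(X,\theta)))\big|^p .$$

By Jensen's inequality, auxiliary randomization cannot reduce $V_p$.

Let $v_1,\dots,v_n$ be the columns of $J_g$. Choose positive functions $D_i(x_i)$ that tend to zero at the finite endpoints of the $i$th coordinate interval, and put $D=\operatorname{diag}(D_i)$. Define

$$M=J_gDJ_g^T,\qquad u=J_g^TM^{-1}\partial_\theta g,\qquad s=Du,\qquad d=-\frac{\operatorname{div}(fs)}f,\tag{2}$$

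with $d=0$ where $M$ is singular. Wherever $M$ is invertible, $J_gs=\partial_\theta g$. We call $\varphi(g(X,\theta))\,d(X,\theta)$ the **tangential estimator**. For this rule, $V_p=\mathbb E|d|^p$.

**Example 1.** Let the $X_i$ be independent unit-scale Gamma variables with total shape $\nu$, and let $g=\sum_i x_i+\theta$. With $D_i=x_i$, we obtain $d=1-(\nu-1)/\sum_iX_i$. If $\nu>2$, then $\mathbb E d^2=1/(\nu-2)$, which is the Fisher information of the Gamma$(\nu,1)$ law. For a single exponential input, $d=1$ and the estimator is biased. Two exponential inputs make it unbiased, and three give finite variance. $\square$

The first lemma reduces unbiasedness to smooth test functions.

**Lemma 1.** *Suppose $\partial_\theta g$ is bounded, $\int_\Theta\mathbb E|d|\,d\theta<\infty$, and for a.e. $\theta$,*

$$\mathbb E\big(\nabla\varphi(g)^T\partial_\theta g\big)=\mathbb E\big(\varphi(g)\,d\big)\quad\text{for all }\varphi\in C_c^\infty(\mathbb R^m).\tag{3}$$

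*Then the tangential estimator is unbiased. If $g=Ax+\theta b$ with $A$ of rank $m$, its mean equals $\alpha'(\theta)$ at every $\theta$.*

*Proof.* For smooth $\varphi$, (3) gives $\alpha(\theta_2)-\alpha(\theta_1)=\int_{\theta_1}^{\theta_2}\mathbb E(\varphi(g)d)\,d\theta$. Each side is the integral of $\varphi$ against a finite signed measure, so the equality extends to bounded Borel $\varphi$. In the linear case, the integrand equals $\int\varphi(y+\theta b)h(y)\,dy$ for a fixed $h\in L^1(\mathbb R^m)$. It is therefore continuous in $\theta$. $\square$

The second lemma supplies all our lower bounds. Its part (b) is a form of the classical fact that the score is the weight of least variance (Fournié et al. 2001).

**Lemma 2.** *Suppose $T(g(x,\theta))=T_0(x)+\theta$ for Borel functions $T$ and $T_0$, and let $F$ be the distribution function of $T_0(X)$. Every unbiased single-run rule satisfies the following for a.e. $\theta$.*

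*(a) If $T_0\ge0$ and $\limsup_{t\downarrow0}t^{-p}F(t)>0$, then $V_p(\theta)=\infty$. If this holds with $p=1$, no unbiased rule exists.*

*(b) $V_2(\theta)$ is at least the Fisher information of $T_0(X)$.*

*Proof.* Put $W=(H(X,\theta,1)-H(X,\theta,-1))/2$. The choices $\varphi\equiv\pm1$ show that, for a.e. $\theta$, both terms have mean zero and $\mathbb E|W|^p\le V_p$.

For $\varphi=2\cdot\mathbf 1\{T\le c\}-1$, we have $\alpha(\theta)=2F(c-\theta)-1$. Since $c$ is arbitrary, $F$ is locally absolutely continuous. Unbiasedness and Fubini's theorem in $(c,\theta)$ give, for a.e. $\theta$,

$$F'(t)=-\mathbb E\big(W\mathbf 1\{T_0\le t\}\big)\quad\text{for a.e. }t.\tag{4}$$

If $T_0\ge0$, integration gives $F(t)\le t\,\mathbb E(|W|\mathbf 1\{T_0\le t\})$. By Hölder's inequality, $F(t)\le t^p\,\mathbb E(|W|^p\mathbf 1\{T_0\le t\})$. This is $o(t^p)$ whenever $W\in L^p$, which proves (a).

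Equation (4) also shows that $T_0(X)$ has an absolutely continuous density with logarithmic derivative $-\mathbb E(W\mid T_0)$. Jensen's inequality then gives (b). $\square$

These lower bounds come from estimates with mean zero, so for $p=2$ they also bound the worst-case variance.

## 3. The Number of Surplus Inputs

In this section, $c$ and $C$ denote positive constants that may depend on the model, including its dimension.

**Assumption 1.** The support is $\Omega=(0,1)^n$, the weights are $D_i=x_i(1-x_i)$, and $g$ is $C^2$ on $\overline\Omega\times\overline\Theta$. The density $f$ is $C^1$ on $\Omega$, and each $D_i\,\partial_{x_i}\log f$ is bounded. For some $a>0$,

$$c\prod_iD_i^{a-1}\le f\le C\prod_iD_i^{a-1}.$$

Every positive $C^1$ density on the closed cube qualifies with $a=1$, whether or not its components are independent.

**Theorem 1.** *Suppose Assumption 1 holds. Let $k=n-m+1$ and $p\ge1$.*

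*(a) Suppose $p<ka$ and no $m\times m$ minor of $J_g$ vanishes on $\overline\Omega\times\overline\Theta$. Then the tangential estimator is unbiased and $\sup_\theta V_p(\theta)<\infty$.*

*(b) Suppose $p<k\min\{a,1/2\}$. For a.e. matrix $\Lambda\in\mathbb R^{m\times n}$, the tangential estimator for $g(x,\theta)+\Lambda x$ is unbiased and $\int_\Theta V_p\,d\theta<\infty$.*

*(c) Both ranges are optimal. In each of the following cases, every unbiased single-run rule has $V_p=\infty$ for a.e. $\theta$:*

- *$p\ge ka$ and $g=Ax+\theta b$, with any $A$ of rank $m$ and any $b\ne0$;*
- *$p\ge k/2$ and $g=\big(x_1,\dots,x_{m-1},\sum_{i\ge m}(x_i-\tfrac12)^2+\theta\big)+\Lambda x$, with any sufficiently small $\Lambda$.*

For $a=1$, the least sufficient values of $n-m$ are therefore as follows.

| Class of maps | Unbiasedness | Finite variance |
|---|---|---|
| Nonvanishing maximal minors | 1 | 2 |
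| Generic, in the sense of (b) | 2 | 4 |

The proof rests on a pointwise bound. Differentiating $M^{-1}$ produces two inverse factors, but the divergence costs only one.

**Proposition 1.** *Under Assumption 1, let $\lambda$ be the smallest eigenvalue of $M$. Then $|d|\le C/\lambda$. If $\int_\Theta\mathbb E\lambda^{-1}d\theta<\infty$, the tangential estimator is unbiased.*

*Proof.* Define $u^\epsilon,s^\epsilon,d^\epsilon$ by (2) with $K=(M+\epsilon I)^{-1}$ in place of $M^{-1}$. For $B=J_gD^{1/2}$, we have

$$\|K\|\le\lambda^{-1},\qquad\|B^TK\|\le\lambda^{-1/2},\qquad\|B^TKB\|\le1 .$$

Writing $\partial_i=\partial_{x_i}$,

$$d^\epsilon=-\sum_i\big((D_i\partial_i\log f+D_i')u_i^\epsilon+D_i\partial_iu_i^\epsilon\big).$$

All terms in which $K$ is not differentiated are $O(1/\lambda)$. The remaining terms are $D_iv_i^TK(\partial_iM)K\partial_\theta g$, where

$$\partial_iM=D_i'v_iv_i^T+(\partial_iJ_g)D^{1/2}B^T+BD^{1/2}(\partial_iJ_g)^T .$$

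Since $D_i^{1/2}v_i=Be_i$, the first and third summands contribute at most $C\|B^TKB\|\,\|K\|$. The second contributes at most $C\|B^TK\|^2$. Hence $|d^\epsilon|\le C/\lambda$ uniformly in $\epsilon$. Moreover, $d^\epsilon\to d$ wherever $\lambda>0$.

The field $s^\epsilon$ is $C^1$ on $\overline\Omega$, and $fs_i^\epsilon\to0$ as $x_i$ tends to $0$ or $1$. Integration by parts therefore has no boundary term:

$$\mathbb E\big(\nabla\varphi(g)^TMK\partial_\theta g\big)=\mathbb E\big(\varphi(g)d^\epsilon\big),\qquad\varphi\in C_c^\infty .$$

Dominated convergence gives (3) whenever $\mathbb E\lambda^{-1}<\infty$. Lemma 1 completes the proof. $\square$

*Proof of Theorem 1.* (a) Keep only the $m$ columns with the largest weights. By compactness, $\lambda\ge cD_{(k)}$, where $D_{(k)}$ is the $k$th smallest weight. Assumption 1 gives $\mathbb P(D_{(k)}\le t)\le Ct^{ka}$, so Proposition 1 applies.

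(b) Restrict $\Lambda$ to a bounded set. Since $J_g$ is bounded, translation of Lebesgue measure gives

$$\int\!\!\int_\Theta\mathbb E\,\lambda^{-p}\,d\theta\,d\Lambda\le C\,\mathbb E\,\lambda_{\min}(GDG^T)^{-p}.$$

Here $G$ is independent of $X$ and has independent entries, uniform on a sufficiently large interval. By Fubini's theorem and Proposition 1, it suffices to show that the right side is finite.

Let $\Delta_l$ be the distance from row $l$ of $GD^{1/2}$ to the span of the other rows. The diagonal entries of $(GDG^T)^{-1}$ are $\Delta_l^{-2}$, so $\lambda_{\min}^{-1}\le\sum_l\Delta_l^{-2}$.

Denote row $l$ by $\xi$, and condition on $X$ and the other rows. Choose a $k\times n$ matrix $O$ whose rows are orthonormal and orthogonal to those other rows. By the Cauchy–Binet formula, some $k\times k$ submatrix $O_S$ has $|\det O_S|\ge\binom nk^{-1/2}$. Its singular values are at most one, so each is at least $\binom nk^{-1/2}$. Thus

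$$\Delta_l\ge|O\xi|\ge c\,\big|\xi_S+O_S^{-1}O_{S^c}\xi_{S^c}\big|.$$

The coordinates $\xi_i$ are conditionally independent, with densities at most $CD_i^{-1/2}$. For $0<\gamma\le1/2$, the conditional probability of $\{\Delta_l^2\le t\}$ is therefore at most

$$C\prod_{i\in S}\min\big\{1,\sqrt{t/D_i}\big\}\le Ct^{k\gamma}\prod_{i=1}^nD_i^{-\gamma}.$$

The last product has finite mean when $\gamma<a$. Choosing $p/k<\gamma<\min\{a,1/2\}$ gives $\mathbb E\Delta_l^{-2p}<\infty$.

(c) In the linear case, expand $b$ in a basis of columns of $A$. Some coefficient is nonzero, so there is a vector $w$ with $w^Tb=1$ that is orthogonal to $m-1$ columns. Take $T(y)=w^Ty-\inf_\Omega w^TAx$. Then $T_0$ is nonnegative, affine, and depends on at most $k$ inputs. The lower bound on $f$ gives $F(t)\ge ct^{ka}$ for small $t$.

In the quadratic case, $y'=(g_1,\dots,g_{m-1})$ and $x''=(x_m,\dots,x_n)$ form linear coordinates when $\Lambda$ is small. Completing the square gives $g_m=|x''-x^*|^2+\ell(y')+\theta$, with $\ell$ affine and $x^*\in(0,1)^k$. For $T(y)=y_m-\ell(y')$, we obtain $T_0=|x''-x^*|^2$ and $F(t)\ge ct^{k/2}$ for small $t$. Lemma 2(a) applies in both cases. $\square$

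## 4. A Sharp Variance Bound for Gamma Inputs

Theorem 1 decides when the variance is finite, but its constants depend on $m$ and $n$. We now remove this dependence for linear maps.

**Assumption 2.** The map is $g(x,\theta)=Ax+\theta b$, where $A$ has rank $m$ and $b\neq0$. The inputs are independent, with $X_i\sim\text{Gamma}(a_i,1)$ and $a_i>0$.

Other scale parameters can be absorbed into the columns $v_i$ of $A$. Define

$$\Sigma=\sum_ia_iv_iv_i^T,\qquad\delta=\max_iv_i^T\Sigma^{-1}v_i.\tag{5}$$

The matrix $\Sigma$ is the covariance of $AX$. The leverages $a_iv_i^T\Sigma^{-1}v_i$ sum to $m$. Hence $\delta\ge m/\sum_ia_i$, with equality when the leverages are proportional to the shapes.

Take $D_i=x_i$, so that $M=\sum_ix_iv_iv_i^T$ and $u_i=v_i^TM^{-1}b$. Since

$$\partial_{x_i}u_i=-(v_i^TM^{-1}v_i)\,u_i,\tag{6}$$

the weight in (2) becomes

$$d=\sum_{i=1}^n\big(X_i-a_i+X_i\,v_i^TM^{-1}v_i\big)\,v_i^TM^{-1}b.\tag{7}$$

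It can be computed in $O(nm^2)$ operations.

**Theorem 2.** *Suppose Assumption 2 holds.*

*(a) If $\delta<1$, then $\mathbb E M^{-1}\preceq\Sigma^{-1}/(1-\delta)$.*

*(b) If $\delta<1/2$, the tangential estimator is unbiased at every $\theta$, and*

$$V_2=\mathbb E d^2\le\frac{b^T\Sigma^{-1}b}{1-2\delta}.\tag{8}$$

*(c) Every unbiased single-run rule has $V_2\ge b^T\Sigma^{-1}b$ for a.e. $\theta$. Moreover, for every $m$ and every $\delta>0$, there is a model in which every such rule has, for a.e. $\theta$, $V_2\ge b^T\Sigma^{-1}b/(1-2\delta)$ if $\delta<1/2$, and $V_2=\infty$ otherwise.*

The method of Section 3 cannot prove (8), because $\mathbb E\lambda^{-1}$ is unbounded over block-diagonal copies of a fixed model. We instead expand $u$ in orthogonal polynomials and use a minimality property of $u$ to control the decay of its coefficients.

*Proof.* Replacing $(A,b)$ by $(\Sigma^{-1/2}A,\Sigma^{-1/2}b)$ leaves $u$, $d$ and $b^TM^{-1}b$ unchanged. We may thus assume $\Sigma=I$ and $|v_i|^2\le\delta$. By homogeneity, we also assume $|b|=1$. Put $\nu=1/\delta$, and assume $\nu>1$ in Steps 1–4.

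**Step 1: A minimum-norm problem.** Let $\mathcal K$ be the Hilbert space of functions $z:\Omega\to\mathbb R^n$ with $\|z\|^2=\mathbb E\sum_iX_iz_i(X)^2<\infty$. Call $z\in\mathcal K$ *feasible* if $\sum_iX_iz_iv_i=b$ almost surely.

At each point $x$, the vector $u(x)$ minimizes $\sum_ix_iz_i^2$ under this constraint, and the minimum is $b^TM^{-1}b$. So if any feasible element exists, then $u$ is the feasible element of least norm, and $\|u\|^2=\mathbb E\,b^TM^{-1}b$.

An element $z\in\mathcal K$ is feasible if and only if

$$\langle z,A^T\psi\rangle=b^T\mathbb E\psi(X)\quad\text{for every polynomial }\psi:\mathbb R^n\to\mathbb R^m.\tag{9}$$

Indeed, (9) says that $\Phi=\sum_iX_iz_iv_i-b$ is orthogonal to all polynomials. By the Cauchy–Schwarz inequality, $\mathbb E(|\Phi|e^{\sum_iX_i/4})<\infty$. The Fourier transform of $\Phi f$ is then analytic, and all its derivatives vanish at zero. Hence $\Phi=0$.

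**Step 2: Expand in Laguerre polynomials.** For one input of shape $a$, with $(a)_j$ the rising factorial, set

$$P_j=(-1)^j\sqrt{\frac{j!}{(a)_j}}\,L_j^{(a-1)},\qquad Q_j=(-1)^j\sqrt{\frac{j!}{(a)_{j+1}}}\,L_j^{(a)}.$$

These are orthonormal bases for the weights $x^{a-1}e^{-x}/\Gamma(a)$ and $x^{a}e^{-x}/\Gamma(a)$, respectively. The relation $L_j^{(a-1)}=L_j^{(a)}-L_{j-1}^{(a)}$ and Rodrigues' formula (Szegő 1975, Section 5.1) give

$$P_j=\sqrt{j+a}\,Q_j+\sqrt j\,Q_{j-1},\qquad(x-a)Q_j-xQ_j'=\sqrt{j+1}\,P_{j+1}.\tag{10}$$

For a multi-index $\beta$, let $P_\beta=\prod_lP_{\beta_l}(x_l)$, using shape $a_l$ in coordinate $l$. Let $Q^i_\beta$ be the same product with its $i$th factor replaced by $Q_{\beta_i}(x_i)$. The functions $Q_\beta^ie_i$ form an orthonormal basis of $\mathcal K$. Let $\mathcal K_j$ be the span of those with $|\beta|=j$, and write $z^{(j)}$ for the component of $z$ in $\mathcal K_j$.

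Let $\mathcal H_j$ be the space of polynomials $\psi=\sum_{|\beta|=j}\psi_\beta P_\beta$, with $\psi_\beta\in\mathbb R^m$ and $\|\psi\|^2=\sum_\beta|\psi_\beta|^2$. By (10), $A^T\psi=U\psi+L\psi$, where $U\psi\in\mathcal K_j$ and $L\psi\in\mathcal K_{j-1}$ are given by

$$(U\psi)_i=\sum_\beta\sqrt{\beta_i+a_i}\,(v_i^T\psi_\beta)\,Q_\beta^i,\qquad(L\psi)_i=\sum_\beta\sqrt{\beta_i}\,(v_i^T\psi_\beta)\,Q^i_{\beta-e_i}.$$

Using $\sum_ia_iv_iv_i^T=I$ and $|v_i|^2\le\delta$, we obtain

$$\|U\psi\|^2=\|\psi\|^2+\|L\psi\|^2,\qquad\|L\psi\|^2=\sum_{\beta,i}\beta_i(v_i^T\psi_\beta)^2\le\delta j\,\|\psi\|^2.$$

Consequently,

$$\|L\psi\|^2\le\frac{j}{j+\nu}\,\|U\psi\|^2,\qquad\psi\in\mathcal H_j.\tag{11}$$

**Step 3: Solve the constraints one degree at a time.** For $\psi\in\mathcal H_0$, condition (9) involves only $z^{(0)}$. It holds for $z^{(0)}=A^Tb$, which has norm one. For $j\ge1$, condition (9) reads

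$$\langle z^{(j)},U\psi\rangle=-\langle z^{(j-1)},L\psi\rangle,\qquad\psi\in\mathcal H_j.\tag{12}$$

Fix any $z^{(j-1)}$. Since $U$ is injective, the right side defines a linear functional of $U\psi$. By (11) and the Riesz representation theorem, (12) has a solution with

$$\|z^{(j)}\|^2\le\frac j{j+\nu}\,\|z^{(j-1)}\|^2.\tag{13}$$

Put $\pi_j=\prod_{l=1}^j l/(l+\nu)$, which is of order $j^{-\nu}$, and $\tau_j=\sum_{l\ge j}\pi_l$. The identity $(l+\nu)\pi_l-(l+1+\nu)\pi_{l+1}=(\nu-1)\pi_l$ telescopes to

$$\tau_j=\frac{(j+\nu)\pi_j}{\nu-1}.\tag{14}$$

Iterating (13) produces a feasible $z$ with $\|z\|^2\le\tau_0=1/(1-\delta)$. By Step 1, $\mathbb E\,b^TM^{-1}b\le\tau_0$. Since $b$ is an arbitrary unit vector, this proves (a).

**Step 4: Transfer the decay to the minimizer.** Let $t_j=\sum_{l\ge j}\|u^{(l)}\|^2$. Keep $u^{(0)},\dots,u^{(j)}$ and generate all later components by Step 3. The resulting element is feasible, so the minimality of $u$ gives

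$$t_{j+1}\le\|u^{(j)}\|^2\,\frac{\tau_{j+1}}{\pi_j}=(t_j-t_{j+1})\,\frac{\tau_{j+1}}{\pi_j}.$$

Because $\pi_j+\tau_{j+1}=\tau_j$, this rearranges to $t_{j+1}/\tau_{j+1}\le t_j/\tau_j$. Since $t_0\le\tau_0$, we conclude that $t_j\le\tau_j$ for all $j$.

Now suppose $\nu>2$. Then $Z=\sum_j\tau_j=\sum_j(j+1)\pi_j$ is finite. Summing (14) gives $(\nu-1)Z=Z+(\nu-1)\tau_0=Z+\nu$. Therefore

$$\sum_j(j+1)\|u^{(j)}\|^2=\sum_jt_j\le Z=\frac\nu{\nu-2}=\frac1{1-2\delta}.\tag{15}$$

**Step 5: Take the divergence.** For a polynomial field $z$, put $\mathcal Cz=\sum_i\big((x_i-a_i)z_i-x_i\partial_{x_i}z_i\big)$. By (10), $\mathcal C(Q_\beta^ie_i)=\sqrt{\beta_i+1}\,P_{\beta+e_i}$.

Suppose $z\in\mathcal K_j$ has coefficients $z_{i,\beta}$. Then $\mathcal Cz$ is a combination of the $P_\gamma$ with $|\gamma|=j+1$, and the coefficient of $P_\gamma$ is $\sum_i\sqrt{\gamma_i}\,z_{i,\gamma-e_i}$. The Cauchy–Schwarz inequality gives $\mathbb E(\mathcal Cz)^2\le(j+1)\|z\|^2$. By (15), the orthogonal series $W=\sum_j\mathcal Cu^{(j)}$ converges in $L^2$, and $\mathbb EW^2\le1/(1-2\delta)$.

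Let $h$ be smooth and bounded, with bounded gradient. For polynomial $z$, integration by parts gives $\mathbb E(h\,\mathcal Cz)=\langle\nabla h,z\rangle$, because $x_i^{a_i}e^{-x_i}$ removes the boundary terms. Passing to the limit,

$$\mathbb E(hW)=\langle\nabla h,u\rangle=\mathbb E(s^T\nabla h).$$

For $h\in C_c^\infty(\Omega)$, the right side also equals $\mathbb E(hd)$, so $W=d$ almost surely. For $h(x)=\varphi(Ax+\theta b)$, the same identity is (3). Lemma 1 now proves (b).

**Step 6: Optimality.** Apply Lemma 2(b) with $T(y)=b^Ty$. Then $T_0(X)$ has variance one, so its Fisher information is at least one by the Cramér–Rao inequality. This is the first claim of (c).

For the second claim, drop the normalization. Let the rows of $A$ sum $m$ disjoint groups of inputs, each of total shape $\nu=1/\delta$, and take $b=e_1$. Then $\Sigma=\nu I$, and the quantity in (5) equals $\delta$. With $T(y)=y_1$, the variable $T_0(X)$ is Gamma$(\nu,1)$. If $\nu>2$, Lemma 2(b) gives

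$$V_2\ge\frac1{\nu-2}=\frac{b^T\Sigma^{-1}b}{1-2\delta}.$$

If $\nu\le2$, then $F(t)$ is of order $t^\nu$ near zero, and Lemma 2(a) applies. $\square$

The model in Step 6 also gives equality in (a).

**Corollary 1.** *Under Assumption 2 with $\delta<1/2$, the Fisher information matrix of $AX$ satisfies*

$$\Sigma^{-1}\preceq I(AX)\preceq\frac{\Sigma^{-1}}{1-2\delta}.$$

*The upper bound is attained for every $m$ and every $\delta\in(0,1/2)$.*

*Proof.* By (3), the logarithmic derivative of the density of $AX$ in direction $b$ is $-\mathbb E(d\mid AX)$. Thus $b^TI(AX)b\le\mathbb Ed^2$ for every $b$. The lower bound is the Cramér–Rao inequality. In the model of Step 6, $I(AX)$ is $1/(\nu-2)$ times the identity. $\square$

## 5. Extension to Correlated Inputs

The quantity $b^TM^{-1}b$ decreases in each weight $D_i$. Theorem 2(a) can therefore be transferred to other input laws by coupling. We keep $g=Ax+\theta b$ with $A$ of rank $m$.

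**Assumption 3.** The support $\Omega$ is a product of open intervals $\Omega_i$, and $f$ is positive and $C^2$ on $\Omega$. There are $C^1$ functions $r_i:\Omega_i\to(0,\infty)$ with $|r_i'|\le1$ that tend to zero at finite endpoints. With $R=\operatorname{diag}(r_i)$ and constants $\kappa\ge0$, $c>0$, $a_i>0$:

1. $-\nabla^2\log f\preceq\kappa R^{-2}$ on $\Omega$;
2. $\mathbb P(r_i(X_i)\le ct\mid X_1,\dots,X_{i-1})\le t^{a_i}$ for all $i$ and $0<t<1$.

For example, let $f$ be a density on the unit cube with $|\partial_{x_i}\log f|\le K$ and $-\nabla^2\log f\preceq KI$. Its conditional densities are at most $e^K$. Assumption 3 then holds with $r_i=x_i(1-x_i)$, $a_i=1$, $\kappa=K/16$ and $c=e^{-K}/4$, for every $n$.

**Theorem 3.** *Suppose Assumption 3 holds. Define $\Sigma$ and $\delta$ by (5), and put $\bar a=\max_ia_i$. If $\delta<1/2$, the tangential estimator with $D=R^2$ is unbiased at every $\theta$, and*

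$$V_2\le\frac{(4+\kappa)(4+\bar a)}{c^2}\cdot\frac{b^T\Sigma^{-1}b}{1-2\delta}.$$

*Proof.* Write

$$\mathcal E=b^TM^{-1}b=|R^{-1}s|^2=\min\Big\{\sum_iw_i^2/r_i^2:\ Aw=b\Big\}.$$

We first bound $\mathbb E\mathcal E$ and then bound $\mathbb Ed^2$ in terms of it.

Apply the randomized probability integral transform to $r_i(X_i)$ given $X_1,\dots,X_{i-1}$, successively in $i$. This gives independent uniform variables $U_i$, and condition 2 implies $U_i\le(r_i(X_i)/c)^{a_i}$. Thus $r_i^2\ge c^2B_i$, where the $B_i=U_i^{2/a_i}$ are independent Beta$(a_i/2,1)$ variables.

In distribution, $1/B_i=1+E_i/G_i$, with all $G_i\sim\text{Gamma}(a_i/2,1)$ and $E_i\sim\text{Gamma}(1,1)$ independent. Let $\tilde M=\sum_iG_iv_iv_i^T$ and $\tilde u=A^T\tilde M^{-1}b$. Using $w_i=G_i\tilde u_i$ in the minimum gives

$$c^2\,\mathbb E\mathcal E\le\sum_i\mathbb E\big((G_i^2+G_i)\tilde u_i^2\big).$$

By (6), $\tilde u_i^2$ is nonincreasing in $G_i$. The size-biased law of $G_i$ has mean $1+a_i/2$. Chebyshev's association inequality under that law gives $\mathbb E(G_i^2\tilde u_i^2)\le(1+a_i/2)\,\mathbb E(G_i\tilde u_i^2)$.

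Also, $\sum_iG_i\tilde u_i^2=b^T\tilde M^{-1}b$. Halving the shapes replaces $(\Sigma,\delta)$ by $(\Sigma/2,2\delta)$, so Theorem 2(a) yields

$$\mathbb E\mathcal E\le\frac{4+\bar a}{c^2}\cdot\frac{b^T\Sigma^{-1}b}{1-2\delta}.\tag{16}$$

For a smooth compactly supported field $w$ on $\Omega$, two integrations by parts give

$$\mathbb E\Big(\frac{\operatorname{div}(fw)}f\Big)^2=\mathbb E\big(\operatorname{tr}(J_w^2)-w^T(\nabla^2\log f)\,w\big).\tag{17}$$

By approximation, this also holds for $w\in C_c^1$. It is the identity behind the variational formula of Ball et al. (2003).

Differentiating $s=R^2A^TM^{-1}b$ gives

$$R^{-1}J_sR=(I-RA^TM^{-1}AR)\operatorname{diag}(2r_i'r_iu_i).$$

The first factor is an orthogonal projection, so the Frobenius norm of this matrix is at most $2\sqrt{\mathcal E}$.

It remains to localize. A primitive $\eta_i$ of $1/r_i$ maps $\Omega_i$ onto $\mathbb R$, because $r_i$ is Lipschitz and vanishes at finite endpoints. Take $\chi\in C_c^\infty(\mathbb R^n)$ with $0\le\chi\le1$, $\chi(0)=1$ and $|\nabla\chi|\le1$. Then $\chi_\epsilon(x)=\chi(\epsilon\eta_1(x_1),\dots,\epsilon\eta_n(x_n))$ has compact support in $\Omega$, tends to one pointwise, and satisfies $|R\nabla\chi_\epsilon|\le\epsilon$. For $w=\chi_\epsilon s$,

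$$\operatorname{tr}(J_w^2)\le\|R^{-1}J_wR\|_F^2\le(2+\epsilon)^2\mathcal E,\qquad\Big|\frac{\operatorname{div}(fw)}f+\chi_\epsilon d\Big|\le\epsilon\sqrt{\mathcal E}.$$

Condition 1, (17) and Fatou's lemma give $\mathbb Ed^2\le(4+\kappa)\mathbb E\mathcal E$. Together with (16), this is the stated bound. Integrating by parts against $w$ and letting $\epsilon\to0$ gives (3), so Lemma 1 applies. $\square$

The strict inequality $\delta<1/2$ is needed: the sum of two independent exponential inputs satisfies Assumption 3 with $\delta=1/2$, and Lemma 2(a) rules out finite variance.

**Remark 1.** Some restriction on dependence is also necessary. Give the inputs Gamma$(a,1)$ marginals and the Clayton copula with parameter one, as in a bivariate experiment of Ren et al. The diagonal of this copula is $(n/q-n+1)^{-1}\ge q/n$. Hence $\mathbb P(\sum_iX_i\le t)$ is at least a constant multiple of $t^a$ for small $t$. For $g=\sum_ix_i+\theta$ and $a\le1$, Lemma 2(a) rules out every unbiased single-run rule, however many surplus inputs there are.

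## 6. Comparisons with Existing Results

### 6.1. Derivative Estimators

For $m=n$, the weight in (2) is the GLR weight in (1). For $n>m$, it is a Malliavin weight of the type used by Bally et al. (2007), and a flow-field estimator in the sense of Parmas and Sugiyama (2021). Laguerre expansions appear in the calculus of Privault (1994) for exponential variables. Averaging over linear perturbations, as in Theorem 1(b), follows the tradition of projection theorems (Peres and Schlag 2000). To our knowledge, the matching thresholds for vector outputs and the bounds of Theorems 2 and 3 are new.

Our lower bounds concern rules that do not know $\varphi$. They do not restrict the Leibniz divergence estimator of Ren et al., which uses the location of the discontinuity.

### 6.2. Fisher Information Inequalities

For independent inputs, Zamir (1998) proves

$$I(AX)\preceq\big(A\operatorname{diag}(1/I(X_i))A^T\big)^{-1}.$$

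For a common Gamma shape $a>2$, the right side is $\Sigma^{-1}/(1-2/a)$. For $a\le2$, the inequality gives no bound. Corollary 1 gives $\Sigma^{-1}/(1-2\ell/a)$, where $\ell\le1$ is the largest diagonal entry of $A^T(AA^T)^{-1}A$. For a common shape, our bound is thus never weaker, and it covers all $a>2\ell$.

Bobkov, Chistyakov, and Götze (2014, Proposition 4.1) show that a sum of three independent variables with densities of bounded variation has finite Fisher information, and note that two do not suffice. Bobkov (2019) treats higher moments of the score. These are the scalar, linear precedents of Theorem 1(a). Bubeck and Ganguly (2018) bound the relative entropy of $AX$ through the entries of the projection matrix, but their bound does not control the variance of a derivative estimator.

### 6.3. Inverses of Random Matrices

Cohen et al. (2014) bound expected inverses of sampled matrices up to constant factors, after adding a fixed positive definite matrix. Dereziński et al. (2021) control inversion bias after conditioning on an event of high probability. Their sampling models differ from ours. For Gamma weights, Theorem 2(a) needs neither device and has the optimal constant.

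## 7. Example: Regime-Switching Demand

Consider $N$ products over $N$ periods, with demands $X_{it}+\theta$. A two-state Markov chain sets the regime in each period. Given the regimes, the $X_{it}$ are independent Gamma variables with scale $5$ and shape $0.5$ or $3$. These are the input laws for which Ren et al. report that their integral estimator is inapplicable. Unlike in their model, $\theta$ here enters additively.

Let $\varphi$, with $|\varphi|\le1$, be any function of the product totals and period totals. After one redundant total is dropped, $n=N^2$, $m=2N-1$ and $b=A\mathbf 1$. The projection $A^T(AA^T)^{-1}A$ fixes $\mathbf 1$, and by symmetry its diagonal entries all equal $m/n$.

Condition on the simulated regimes and apply (7) to the inputs $X/5$ and the matrix $5A$. On every regime path, $\Sigma\succeq12.5\,AA^T$. It follows that $\delta\le2m/n$ and $b^T\Sigma^{-1}b\le0.08\,n$. For $N\ge8$, Theorem 2 gives an unbiased estimator that evaluates $\varphi$ once and has variance at most

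$$\frac{0.08\,n}{1-4m/n},$$

for every transition matrix. For $N=20$, this is below $52.5$. If the chain stays in the low regime, Theorem 2(c) shows that no single-run rule has worst-case variance below $32$.

## 8. Conclusions

Surplus inputs give a further way to remove the surface integral from the Leibniz integral estimator, and this way requires no information about the discontinuities. We determined how many are needed for each moment. For linear maps of Gamma inputs, we found the exact worst-case cost in variance as a function of $\delta$, together with a closed-form estimator that attains it.

The condition $\delta<1/2$ is optimal among conditions on $\delta$, but it is not necessary for every individual matrix. We do not claim that the constant in Theorem 3 is optimal. Dimension-free bounds for nonlinear maps, and sharp constants for higher derivatives, are left for future work.

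## References

Ball K, Barthe F, Naor A (2003) Entropy jumps in the presence of a spectral gap. *Duke Math. J.* 119(1):41–63.

Bally V, Bavouzet MP, Messaoud M (2007) Integration by parts formula for locally smooth laws and applications to sensitivity computations. *Ann. Appl. Probab.* 17(1):33–66.

Bobkov SG (2019) Moments of the scores. *IEEE Trans. Inform. Theory* 65(9):5294–5301.

Bobkov SG, Chistyakov GP, Götze F (2014) Fisher information and the central limit theorem. *Probab. Theory Related Fields* 159:1–59.

Bubeck S, Ganguly S (2018) Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* 2018(2):588–606.

Cohen MB, Kyng R, Pachocki JW, Peng R, Rao A (2014) Preconditioning in expectation. arXiv:1401.6236.

Dereziński M, Liao Z, Dobriban E, Mahoney MW (2021) Sparse sketches with small inversion bias. *Proc. COLT*. arXiv:2011.10695.

Fournié E, Lasry JM, Lebuchoux J, Lions PL (2001) Applications of Malliavin calculus to Monte-Carlo methods in finance. II. *Finance Stoch.* 5(2):201–236.

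L'Ecuyer P (1990) A unified view of the IPA, SF, and LR gradient estimation techniques. *Management Sci.* 36(11):1364–1383.

Parmas P, Sugiyama M (2021) A unified view of likelihood ratio and reparameterization gradients. *Proc. AISTATS*. arXiv:2105.14900.

Peng Y, Fu MC, Hu JQ, Heidergott B (2018) A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Oper. Res.* 66(2):487–499.

Peres Y, Schlag W (2000) Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* 102(2):193–251.

Privault N (1994) Chaotic and variational calculus in discrete and continuous time for the Poisson process. *Stochastics Stochastics Rep.* 51:83–109.

Ren X, Fu MC, L'Ecuyer P (2025) Stochastic derivative estimation for discontinuous sample performances: A Leibniz integration perspective. arXiv preprint.

Rubinstein RY (1992) Sensitivity analysis of discrete event systems by the "push out" method. *Ann. Oper. Res.* 39:229–250.

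Szegő G (1975) *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, Providence, RI).

Zamir R (1998) A proof of the Fisher information inequality via a data processing argument. *IEEE Trans. Inform. Theory* 44(3):1246–1250.
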